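\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Optimal thresholding at finite size]{On optimal positive definite thresholding of correlation matrices of finite size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A thresholding of a correlation matrix $M$ is any correlation matrix $A$, produced entrywise or not, which vanishes wherever $M$ has an entry in a given compact set $K\subseteq[-1,1)$. Its faithfulness is the largest $a$ with $A\succeq aM$. Let $M$ be the Gram matrix of $N$ independent uniform points of $S^{n-1}$, $n\geq3$. For all $n$, $N$ and $K$, we show that the expected optimal faithfulness equals the value of a Delsarte-type program up to a factor $\mathcal O(\log N)$, and that entrywise procedures are optimal up to that factor.

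For $K=[-\eps,\eps]$, fixed $n$ and $N\approx\eps^{-\beta}$, we find the exact limit as $\eps\to0$, for all but finitely many $\beta$. It is a step function of $\beta$. When $n$ is large compared with $k$, it equals $(2k+1)!!/((n+2)(n+4)\cdots(n+2k))$ on $4k-1<\beta<4k+3$. On $4k-1<\beta<4k+2$ the worst matrix of rank at most $n$ has the same limit. We also evaluate the program up to constants, for every $\eps$, when $n$ is large and $n\leq N\leq n^{\mathcal O(1)}$.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that the entries of an $N\times N$ correlation matrix $M=(m_{ij})$ lying in a compact set $K\subseteq[-1,1)$, typically $K=[-\eps,\eps]$, are to be replaced by zero. This is a standard regularization when features outnumber samples \cite{BL}, and it can take the matrix out of the positive semidefinite cone \cite{GR1,GR2}. To stay inside the cone one must change other entries too. We ask how much of $M$ can then be kept.

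Damase and Pascoe \cite{DP} studied this question for matrices of rank at most $n$. They replace $M$ by $f[M]=(f(m_{ij}))$, where $f$ is continuous and positive definite on $S^{n-1}$, vanishes on $K$, and has $f(1)=1$. Their {\bf faithfulness constant} $\tau_{K,n}$ is the supremum of the linear Gegenbauer coefficients of such functions. For $K=[-\eps,\eps]$ and $n\geq4$ they show that it is at most $3/(n+2)$, however small $\eps$ is.

Two restrictions are built into this constant. One function must serve for every size $N$. The procedure must also be entrywise, which excludes estimators defined by convex programs, such as those of \cite{Rot,XMZ}. We remove both restrictions.

\begin{definition}
A {\bf $K$-thresholding} of $M$ is a correlation matrix $A$ such that $A_{ij}=0$ whenever $m_{ij}\in K$. Its {\bf faithfulness} is the largest $a$ such that $A\succeq aM$. We write $\tau_K(M)$ for the maximal faithfulness of a $K$-thresholding of $M$, and $\tau_{K,n,N}$ for the infimum of $\tau_K(M)$ over $N\times N$ correlation matrices of rank at most $n$.
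\end{definition}

\begin{remark}
If $M$ and $A$ are the Gram matrices of vectors $x_i$ and $\iota_i$, then $A\succeq aM$ says that $\iota_i\mapsto x_i$ extends to a linear map of norm at most $1/\sqrt a$. This is the geometric meaning of faithfulness in \cite[Theorem 4.3]{DP}. In particular $\tau_{K,n,N}\geq\tau_{K,n}$.
\end{remark}

We call $M$ {\bf generic} if it is the Gram matrix of $N$ independent uniform points of $S^{n-1}$. This is the law of the sample correlation matrix of $N$ independent Gaussian variables observed $n+1$ times. Throughout, $n\geq3$ and $N\geq2$.

Our first main result, Theorem \ref{main}, is a square root law. A generic matrix can be thresholded \emph{exactly} about as faithfully as a positive definite function can threshold \emph{to accuracy $N^{-1/2}$}. The law holds up to a factor $\mathcal O(\log N)$ for every $n$, $N$ and $K$. It shows that on generic matrices no procedure beats the entrywise ones by more than that factor.

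Our second main result, Theorem \ref{stair}, is exact. It concerns the regime of \cite{DP}, where $n$ is fixed, $K=[-\eps,\eps]$ and $\eps\to0$. The signal turns out to collapse in discrete steps. For generic $M$ and large fixed $n$, the first steps are
\[
\tau_K(M)\longrightarrow
\begin{cases}
1 & \text{if } N\ll\eps^{-3},\\[2pt]
\dfrac{3}{n+2} & \text{if } \eps^{-3}\ll N\ll\eps^{-7},\\[8pt]
\dfrac{15}{(n+2)(n+4)} & \text{if } \eps^{-7}\ll N\ll\eps^{-11}.
\end{cases}
\]
So the bound of \cite{DP} is the exact optimum over all procedures on one step of a staircase. The worst-case constant $\tau_{K,n,N}$ has the same limits on the shorter ranges ending at $\eps^{-2},\eps^{-6},\eps^{-10},\dots$. We do not determine it in the windows between these ranges. In the worst case it does help to leave the entrywise class. If $n\geq7$ and $\eps^{-1}\ll N\ll\eps^{-2}$, every matrix can be thresholded with faithfulness $1-o(1)$, while no single Borel function guarantees more than $1/2+o(1)$ (Theorem \ref{gap}).

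Theorem \ref{grow} treats growing rank. For $n\leq N\leq n^{\mathcal O(1)}$ and a threshold at the noise level $\eps\asymp n^{-1/2}$, the optimal faithfulness for a generic matrix is $\sqrt{n/N}$, up to a factor $\mathcal O(\log N)$. For thresholds sufficiently far above the noise level, hard thresholding followed by Ledoit--Wolf type shrinkage \cite{LW} is optimal among all procedures up to the same factor.

The closest earlier work is \cite{DP}, together with the theory of theta numbers of finite graphs \cite{Lov}, random graphs \cite{Ju} and spheres \cite{BNOV}. The comparison of a random kernel matrix with an integral operator goes back to \cite{KG}; see \cite{FM} for growing dimension. Our sampling estimates use known methods, which are credited where they appear.

\section{Background}

\subsection{Spherical harmonics and Gegenbauer polynomials}
We refer to \cite{Sz} for the classical facts. Put $\alpha=(n-2)/2$. Let $P_\ell=C_\ell^{(\alpha)}/C_\ell^{(\alpha)}(1)$ be the {\bf normalized Gegenbauer polynomial}, so that $|P_\ell|\leq1$ on $[-1,1]$. Let $d_\ell$ be the dimension of the spherical harmonics of degree $\ell$. By Schoenberg's theorem \cite{Sch}, the continuous positive definite functions on $S^{n-1}$ are the series
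\[
g=\sum_{\ell\geq0}a_\ell(g)P_\ell,\qquad a_\ell(g)\geq0,\qquad g(1)=\sum_\ell a_\ell(g)<\infty .
\]
Below, ``positive definite'' always refers to such a series.

Let $\sigma$ be the law of $\ip xy$ for independent uniform $x,y\in S^{n-1}$. Its density is proportional to $(1-t^2)^{(n-3)/2}$, and the norms $\|\cdot\|_p$ are taken with respect to it. For $w\in L^2(\sigma)$ put $\hat w(\ell)=\int wP_\ell\,d\sigma$. Then
\[
w=\sum_\ell d_\ell\hat w(\ell)P_\ell,\qquad \|w\|_2^2=\sum_\ell d_\ell\hat w(\ell)^2,\qquad \|P_\ell\|_2^2=1/d_\ell .
\]
The operator $T_w$ on $L^2(S^{n-1})$ with kernel $w(\ip xy)$ has norm $\sup_\ell|\hat w(\ell)|$. The monomials are positive definite, and
\begin{equation}\label{mu}
\mu_{2k+1}:=a_1(t^{2k+1})=n\int t^{2k+2}\,d\sigma=\frac{(2k+1)!!}{(n+2)(n+4)\cdots(n+2k)} .
\end{equation}

\subsection{Derivative estimates and the three-term recurrence}
Darboux's formula and the identity $\frac{d}{dt}C_\ell^{(\alpha)}=2\alpha C_{\ell-1}^{(\alpha+1)}$ give, for fixed $n$ and $r$,
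\begin{equation}\label{darboux}
\sup_{|t|\leq1/2}|P_\ell^{(r)}(t)|=\mathcal O(\ell^{\,r-\alpha})\qquad(\ell\to\infty).
\end{equation}
We have $tP_\ell=c_\ell P_{\ell+1}+b_\ell P_{\ell-1}$, where $c_\ell=\frac{\ell+n-2}{2\ell+n-2}$ and $b_\ell=1-c_\ell$. Moreover
\begin{equation}\label{dims}
\frac{d_{\ell+1}}{d_\ell}=\frac{c_\ell}{b_{\ell+1}}\geq\max\Big\{1,\frac n{\ell+1}\Big\}.
\end{equation}
In the orthonormal basis $\sqrt{d_\ell}P_\ell$, multiplication by $t$ is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{c_\ell b_{\ell+1}}\leq\sqrt{(\ell+1)/n}$. Hence
\begin{equation}\label{jacobi}
\|tp\|_2\leq2\sqrt{q/n}\,\|p\|_2\qquad\text{for polynomials $p$ of degree less than $q$.}
\end{equation}
The zeros of $P_\ell$ are the eigenvalues of the leading $\ell\times\ell$ block, so they have modulus at most $2\sqrt{\ell/n}$.

\subsection{Gegenbauer coefficients of a matrix}
Let $M$ be a correlation matrix of rank at most $n$, and let $A$ be any correlation matrix of the same size. Define
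\[
\Phi_A(w)=\frac1{N^2}\sum_{i\neq j}A_{ij}w(m_{ij}),\qquad
a_\ell(A)=\frac{d_\ell}{N^2}\sum_{i,j}A_{ij}P_\ell(m_{ij}).
\]
Thus $a_\ell(A)=\Phi_A(d_\ell P_\ell)+d_\ell/N$. We use three facts.
\begin{enumerate}
\item[(F1)] If $A$ is a $K$-thresholding and $w$ vanishes off $K$, then $\Phi_A(w)=0$.
\item[(F2)] If $g$ is positive definite, then $\Phi_A(g)\geq-g(1)/N$. In particular $a_\ell(A)\geq0$.
\item[(F3)] If $A\succeq aM$ with $a\geq0$, then $a_1(A)\geq a$.
\end{enumerate}
The first is immediate. The second is $\operatorname{tr}(A\,g[M])\geq0$. The third follows from $\operatorname{tr}(AM)\geq a\operatorname{tr}M^2\geq aN^2/n$.

\subsection{Sampling estimates}
Write $w^\circ[M]$ for $w[M]$ with the diagonal set to zero. Each off-diagonal entry of a generic matrix has law $\sigma$, so changing $w$ on a null set almost surely has no effect on $w^\circ[M]$.

We need three standard tools. Grothendieck's inequality \cite{Pi} gives $|\sum A_{ij}R_{ij}|\leq C\|R\|_{\infty\to1}$ for every correlation matrix $A$ and real matrix $R$. Rudelson's inequality \cite{Ru}, combined with symmetrization, gives
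\begin{equation}\label{rud}
\E\Big\|\sum_{i=1}^Nv_i\otimes v_i\Big\|\leq2N\|\E\,v_1\otimes v_1\|+C\log N\;\E\max_i\|v_i\|^2
\end{equation}
for bounded, independent, identically distributed vectors in a Hilbert space. Finally, suppose each of $S_1,\dots,S_N$ is a sum of independent variables with values in $[0,b]$, and $\E S_i\leq\nu$. Then $\E\exp(S_i/b)\leq\exp(2\nu/b)$, and so
\begin{equation}\label{chern}
\E\max_iS_i\leq2\nu+b\log N .
\end{equation}

Part (a) of the next lemma follows the method of cut norm sampling \cite{AFKK,RV}. Its use with Grothendieck's inequality to control a random semidefinite program is as in \cite{GV}. The decoupling argument for (b) is standard for kernel matrices; see for instance \cite{KRM}.

\begin{lemma}\label{sample}
There is an absolute constant $C$ such that, for generic $M$ and $w\in L^2(\sigma)$:
\begin{enumerate}
\item[(a)] $\E\sup_A|\Phi_A(w)|\leq C\big(\|T_w\|+N^{-1/2}\|w\|_2\big)$, the supremum being over all correlation matrices;
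\item[(b)] $\E\|w^\circ[M]\|\leq C\big(N\|T_w\|+\sqrt{N\log N}\,\|w\|_2+\log N\,\|w\|_\infty\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R=(w(\ip{x_i}{y_j}))_{i,j\leq N}$, where all $2N$ points are independent and uniform. The matrix $w^\circ[M]$ is four times the average of its $S\times S^c$ blocks over all sets $S$ of indices. Each such block has the law of the same block of $R$. Hence $\E\|w^\circ[M]\|\leq4\E\|R\|$, and likewise for $\|\cdot\|_{\infty\to1}$.

(a) For $v\in\{\pm1\}^N$ put $F_v(x)=\sum_jv_jw(\ip x{y_j})$, so that $\|R\|_{\infty\to1}=\max_v\sum_i|F_v(x_i)|$. Let $s_i$ be independent random signs. Symmetrization in the $x_i$ and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\E\|R\|_{\infty\to1}\leq N\,\E\max_v\int|F_v(x)|\,dx+C\sum_j\E\Big|\sum_is_iw(\ip{x_i}{y_j})\Big| .
\]
The last sum is at most $N^{3/2}\|w\|_2$. Next, $\max_v\int|F_v|=\sup_{|u|\leq1}\sum_j|T_wu(y_j)|$. The same two steps, now in the $y_j$, bound its expectation by
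\[
N\|T_w\|+C\,\E\int\Big|\sum_js_jw(\ip x{y_j})\Big|\,dx\leq N\|T_w\|+C\sqrt N\|w\|_2 .
\]
Grothendieck's inequality now gives (a).

(b) We may assume that $w$ is bounded. Given the $y_j$, the rows of $R$ are independent. Their second moment matrix is the Gram matrix $G$ of the functions $w(\ip\cdot{y_j})\in L^2(S^{n-1})$. Applying \eqref{rud} to these functions gives
\[
\E\|G\|\leq2N\|T_w\|^2+C\log N\,\|w\|_2^2 .
\]
Applying \eqref{rud} to the rows, and \eqref{chern} to their squared norms, gives
\[
\E\|R\|^2\leq2N\,\E\|G\|+C\log N\,\big(2N\|w\|_2^2+\log N\,\|w\|_\infty^2\big).\qedhere
\]
\end{proof}

\subsection{Separation}
Both of our duality arguments use the following form of the Hahn--Banach theorem.

\begin{lemma}\label{sep}
Let $\mathcal H$ be a real Hilbert space, and let $\mathcal S\subseteq\mathcal H\oplus\R$ be convex and weakly compact with $(0,0)\in\mathcal S$. If $\psi>0$ and $(0,\psi)\notin\mathcal S$, then there is $w\in\mathcal H$ such that $s-\ip w\xi\leq\psi$ for all $(\xi,s)\in\mathcal S$.
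\end{lemma}
\begin{proof}
Strict separation gives $w$ and $c$ with $cs-\ip w\xi<c\psi$ on $\mathcal S$. Evaluating at the origin shows that $c>0$. Divide by $c$.
\end{proof}

\section{Delsarte's constant and exact zeros}

Delsarte's method \cite{De} maximizes the constant coefficient of a positive definite function, whereas \cite{DP} maximizes the linear one. The constant coefficient also has a role in thresholding: it controls the cost of turning small entries into exact zeros.

\begin{theorem}\label{repair}
Let $\Pi$ be a $K$-thresholding of $M$ with $\Pi\succeq\kappa J$, where $J$ is the all-ones matrix and $\kappa>0$. Let $B$ be any correlation matrix, and put
\[
\eta^2=\max_i\sum_{j:\,m_{ij}\in K}B_{ij}^2 .
\]
Then $M$ has a $K$-thresholding $A$ with $A\succeq(1+\eta/\kappa)^{-1}B$.
\end{theorem}
\begin{proof}
Let $E_{ij}=B_{ij}$ if $m_{ij}\in K$, and $E_{ij}=0$ otherwise. Put $|E|=(E^2)^{1/2}$ and
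\begin{equation}\label{formula}
A_0=B-E+\kappa^{-1}\,|E|\circ\Pi ,
\end{equation}
where $\circ$ is the entrywise product. Then $A_0$ has the required zeros. By the Schur product theorem $|E|\circ(\Pi-\kappa J)\succeq0$, so $A_0\succeq B-E+|E|\succeq B$. The diagonal of $E$ vanishes, and $|E|_{ii}\leq((E^2)_{ii})^{1/2}\leq\eta$. So the diagonal entries of $A_0$ are at most $1+\eta/\kappa$. Raise them all to this value and divide by it.
\end{proof}

The least admissible $1/\kappa$ is the Lov\'asz number of the complement of the graph of erased entries. The domination step above is dual to the eigenvalue formula for that number in \cite{Lov}. What matters here is that in fixed rank this number is bounded independently of $N$.

\begin{corollary}\label{attain}
Fix $n$ and $m\geq1$, and a positive definite polynomial $g$ which is divisible by $t^m$ and has $g(1)\leq1$. Let $K=[-\eps,\eps]$ and $B=g[M]+(1-g(1))I$.
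\begin{enumerate}
\item[(a)] If $N\eps^{2m}\to0$, then every $M$ of rank at most $n$ has a $K$-thresholding $A\succeq(1-o(1))B$, uniformly in $M$.
\item[(b)] If $N\eps^{2m+1}\to0$, the same holds for generic $M$ with probability tending to $1$.
\end{enumerate}
In both cases $\max_{i,j}|A_{ij}-B_{ij}|=o(1)$.
\end{corollary}
\begin{proof}
Let $p$ be the normalized autocorrelation of a small spherical cap, as in \cite[Theorem 4.1]{DP}. It is positive definite and nonnegative, has $p(1)=1$, and vanishes on $[-1,1/2]$. So for $\eps\leq1/2$ we may take $\Pi=p[M]$ and $\kappa=a_0(p)>0$, which depends only on $n$.

Since $|g|\leq C\eps^m$ on $K$, we always have $\eta^2\leq CN\eps^{2m}$. For generic $M$, \eqref{chern} and $\sigma(K)\leq C\eps$ give $\E\eta^2\leq C\eps^{2m}(N\eps+\log N)$, which tends to $0$ in case (b). Finally, if $A\succeq(1-\delta)B$, then $A-(1-\delta)B$ is positive semidefinite with diagonal $\delta$. Hence $|A_{ij}-B_{ij}|\leq2\delta$.
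\end{proof}

Taking $g(t)=t$, every matrix of fixed rank can be thresholded almost without loss when $N\eps^2\to0$. The formula \eqref{formula} is not entrywise, and this cannot be avoided.

\begin{theorem}\label{gap}
Let $n\geq7$. Let $f$ be a Borel function vanishing on $[-\eps,\eps]$, with $f(1)=1$. Suppose $f[M]\succeq aM$ for all $N\times N$ correlation matrices $M$ of rank at most $n$. If $\eps\to0$ and $N\eps\to\infty$, then $a\leq1/2+o(1)$.
\end{theorem}
\begin{proof}
Put $h=f-at$. The $2\times2$ minors give $|h|\leq h(1)=1-a$. Choose independent points $x_i=(\sqrt\eps\,s_i,\sqrt{1-\eps}\,u_i)\in\R^7$. Here $s_i$ is a random sign, and $u_i$ is independently uniform on the union of two orthogonal unit $2$-spheres in $\R^6$.

Let $i\neq j$. Given that $u_i,u_j$ lie on different spheres, $s_is_jh(\ip{x_i}{x_j})=-a\eps$. Given that they lie on the same sphere, $\ip{u_i}{u_j}$ is uniform on $[-1,1]$, and the mean of $s_is_jh(\ip{x_i}{x_j})$ is
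\[
\frac1{4(1-\eps)}\Big(\int_{-1+2\eps}^1h-\int_{-1}^{1-2\eps}h\Big)\leq\frac{(1-a)\eps}{1-\eps}.
\]
Since $\E\sum_{i,j}s_is_jh(\ip{x_i}{x_j})\geq0$, we obtain
\[
a\leq(1-a)\Big(\frac1{1-\eps}+\frac2{(N-1)\eps}\Big).\qedhere
\]
\end{proof}

\section{Duality and the square root law}

Lemma \ref{sample}(b) suggests which errors a generic matrix of size $N$ can absorb. Put
\[
\|e\|_{(N)}=\max\big\{N\|T_e\|,\ \sqrt N\,\|e\|_2,\ \|e\|_\infty\big\}.
\]

\begin{definition}
A pair of functions $(g,e)$ is {\bf admissible} if $g$ is positive definite, $g(1)\leq1$, $\|e\|_{(N)}\leq1$, and $g=e$ almost everywhere on $K$. The {\bf relaxed faithfulness constant} $\Psi=\Psi_{K,n,N}$ is the supremum of $a_1(g)$ over admissible pairs.
\end{definition}

For an interval $K$, requiring $e=0$ gives back $\tau_{K,n}$. The pair $g=e=\min\{1,n/N\}\,t$ shows that
\begin{equation}\label{trivial}
\Psi\geq\min\{1,n/N\}.
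\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $n\geq3$, $N\geq2$, let $K\subseteq[-1,1)$ be compact, and let $M$ be generic. Then
\[
\frac{c\,\Psi_{K,n,N}}{\log N}\leq\E\,\tau_K(M)\leq C\,\Psi_{K,n,N}.
\]
Moreover, for each $\eta\in(0,1)$ there is a Borel function $f$ vanishing on $K$, with $f(1)=1$, such that with probability at least $1-\eta$,
\[
f[M]\succeq\frac{c\,\eta\,\Psi_{K,n,N}}{\log N}\,M .
\]
\end{theorem}
\begin{proof}
\emph{The lower bound.} Take an admissible pair with $a_1(g)\geq\Psi/2$. We may assume that $g=e$ everywhere on $K$. By Lemma \ref{sample}(b) and Markov's inequality, $\|e^\circ[M]\|\leq D:=C\eta^{-1}\log N$ with probability at least $1-\eta$. Define
\begin{equation}\label{entrywise}
f=\frac{g-e}{1+D}\ \text{ on }[-1,1),\qquad f(1)=1 .
\end{equation}
Almost surely no off-diagonal entry of $M$ equals $1$. So on the event above,
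\[
(1+D)f[M]=g[M]+(1+D-g(1))I-e^\circ[M]\succeq a_1(g)M .
\]
Taking $\eta=1/2$ gives the lower bound for the expectation.

\emph{A dual witness.} If $N\leq n$, then $\Psi=1$ and the upper bound is trivial. Let $N>n$ and $\psi>\Psi$. By \eqref{trivial}, $n\leq N\psi$.

The positive definite $g$ with $g(1)\leq1$ form a compact convex subset of $L^2(\sigma)$, because $\|P_\ell\|_2\to0$. The ball $\mathcal E=\{e:\|e\|_{(N)}\leq1\}$ is convex and weakly compact. Apply Lemma \ref{sep} in $L^2(K,\sigma)\oplus\R$ to the set of all points $((g-e)1_K,\,a_1(g))$. We obtain $w\in L^2(\sigma)$, vanishing off $K$, such that
\[
a_1(g)-\int wg\,d\sigma+\int we\,d\sigma\leq\psi
\]
for all such $g$ and all $e\in\mathcal E$. Taking $(g,e)=(P_\ell,0)$, and then $g=0$, gives
\begin{equation}\label{dual}
\delta_{\ell1}-\hat w(\ell)\leq\psi\quad(\ell\geq0),\qquad\sup_{e\in\mathcal E}\int we\,d\sigma\leq\psi .
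\end{equation}
The set $\mathcal E$ is the polar in $L^2(\sigma)$ of the union of the three sets
\[
\Big\{\sum_\ell d_\ell|\hat v(\ell)|\leq N\Big\},\qquad\{\|v\|_2\leq\sqrt N\},\qquad\{\|v\|_1\leq1\}.
\]
By the bipolar theorem, $w/\psi$ lies in the closure of their sum. Hence $w=w_1+w_2+w_3$ with
\[
\sum_\ell d_\ell|\hat w_1(\ell)|\leq N\psi,\qquad\|w_2\|_2\leq2\sqrt N\psi,\qquad\|w_3\|_1\leq\psi .
\]

\emph{Splitting off a positive definite part.} Put $v=nt-w_1-w_2$. Since $|\hat w_3(\ell)|\leq\psi$, \eqref{dual} gives $\hat v(\ell)\leq2\psi$. Write $v=u-h$, where
\[
\hat u(\ell)=\max\{\hat v(\ell),-2\psi\},\qquad\hat h(\ell)=(|\hat v(\ell)|-2\psi)_+ .
\]
Let $p_\ell=\delta_{\ell1}+|\hat w_1(\ell)|$. Then $\sum d_\ell p_\ell\leq2N\psi$ and $|\hat v(\ell)|\leq p_\ell+|\hat w_2(\ell)|$. Using $(x-2\psi)_+\leq x^2/(8\psi)$, we get
\[
|\hat u(\ell)|\leq\min\{p_\ell,2\psi\}+|\hat w_2(\ell)|,\qquad\hat h(\ell)\leq p_\ell+\frac{\hat w_2(\ell)^2}{8\psi}.
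\]
Therefore $\|T_u\|\leq2\psi$ and $\|u\|_2\leq4\sqrt N\psi$. Also $h$ is positive definite, with $h(1)=\sum d_\ell\hat h(\ell)\leq3N\psi$.

\emph{The upper bound.} Let $A$ be any $K$-thresholding of $M$. We have $nt-w=u-h-w_3$ almost everywhere. By (F1) and (F2), almost surely,
\[
a_1(A)=\frac nN+\Phi_A(nt-w)\leq\psi+\Phi_A(u)+3\psi+\frac1{N^2}\sum_{i\neq j}|w_3(m_{ij})| .
\]
By Lemma \ref{sample}(a), $\E\sup_A\Phi_A(u)\leq C\psi$. The last term has expectation at most $\psi$. So (F3) gives $\E\,\tau_K(M)\leq C\psi$. Let $\psi$ decrease to $\Psi$.
\end{proof}

\section{Explicit faithfulness bounds and the staircase}

From now on $K=[-\eps,\eps]$ with $0<\eps<1$.

\subsection{Fixed rank}
In fixed rank we can remove all losses. We first describe the limiting coefficients $a_\ell(A)$ of arbitrary thresholdings. For $1\leq m<n/2$, let $\mathcal F_m$ be the set of positive definite $g$ with $g(1)\leq1$ and
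\[
g(0)=g'(0)=\dots=g^{(m-1)}(0)=0 .
\]
By \eqref{darboux}, these derivatives exist and can be computed termwise.

\begin{theorem}\label{profile}
Fix $n\geq3$, an integer $1\leq m<n/2$, and a finitely supported real sequence $(\lambda_\ell)$. The maximum
\[
V=\max_{g\in\mathcal F_m}\sum_\ell\lambda_\ell a_\ell(g)
\]
is attained by a polynomial. For generic $M$, let $V(M)$ be the maximum of $\sum\lambda_\ell a_\ell(A)$ over all $K$-thresholdings $A$ of $M$. If $\eps\to0$ and $N\eps^{2m-1}\to\infty$, then $V(M)\leq V+o(1)$ with probability tending to $1$. If also $N\eps^{2m+1}\to0$, then $V(M)\to V$ in probability.
\end{theorem}
\begin{proof}
Let $\xi_\ell=(P_\ell^{(r)}(0))_{0\leq r<m}\in\R^m$. Since $m-1<\alpha$, \eqref{darboux} gives $\xi_\ell\to0$. So the origin and the points $(\xi_\ell,\lambda_\ell)$ form a compact subset of $\R^{m+1}$, and their convex hull $\mathcal S$ is compact. It therefore contains every infinite combination $\sum a_\ell(\xi_\ell,\lambda_\ell)$ with $a_\ell\geq0$ and $\sum a_\ell\leq1$. Thus $V=\max\{s:(0,s)\in\mathcal S\}$, and a finite combination attains it. (Compare the polynomial optimizers for finite $K$ in \cite{DP2}.)

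Fix $\delta>0$. By Lemma \ref{sep} there are $y_0,\dots,y_{m-1}$ such that
\[
\lambda_\ell-\sum_{r<m}y_rP_\ell^{(r)}(0)\leq V+\delta\qquad(\ell\geq0).
\]
Let $\chi$ be a smooth probability density supported in $[-1,1]$, and put $\chi_\eps(t)=\eps^{-1}\chi(t/\eps)$. Define $w$, supported in $K$, by
\[
w\,d\sigma=\sum_{r<m}(-1)^ry_r\chi_\eps^{(r)}(t)\,dt .
\]
Then
\[
\hat w(\ell)=\sum_{r<m}y_r\int P_\ell^{(r)}\chi_\eps\,dt,\qquad\|w\|_2^2=\mathcal O(\eps^{1-2m})=o(N).
\]
Given $\eta>0$, \eqref{darboux} provides $L$, independent of $\eps\leq1/2$, such that $\lambda_\ell=0$ and $|\hat w(\ell)|\leq\eta$ for $\ell>L$. For $\ell\leq L$ and small $\eps$, the number $\hat w(\ell)$ is bounded and $\lambda_\ell-\hat w(\ell)\leq V+2\delta$.

Let $w_*$ be the part of $w$ in degrees above $L$. For any $K$-thresholding $A$, (F1) gives
\[
0=\Phi_A(w)=\sum_{\ell\leq L}\hat w(\ell)\Big(a_\ell(A)-\frac{d_\ell}N\Big)+\Phi_A(w_*).
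\]
Since $a_\ell(A)\geq0$, it follows that
\[
\sum_\ell\lambda_\ell a_\ell(A)\leq(V+2\delta)\sum_{\ell\leq L}a_\ell(A)+|\Phi_A(w_*)|+\mathcal O(1/N).
\]
Let the columns of $Y$ be an orthonormal basis of the spherical harmonics of degree at most $L$, evaluated at the $N$ points. By the addition formula and the law of large numbers,
\[
\sum_{\ell\leq L}a_\ell(A)=N^{-2}\operatorname{tr}(AYY^T)\leq N^{-1}\|Y^TY\|\longrightarrow1 .
\]
By Lemma \ref{sample}(a), $\sup_A|\Phi_A(w_*)|$ exceeds $\delta$ with probability at most $C\eta/\delta+o(1)$. As $\eta$ and $\delta$ are arbitrary, the upper bound follows.

For the last assertion, apply Corollary \ref{attain}(b) to a polynomial maximizer $g$. The resulting $A$ satisfies $a_\ell(A)\to a_\ell(g)$ in probability, by the law of large numbers.
\end{proof}

For integers $0\leq k<n/4$, let $\tau_n^{(k)}$ be the largest linear coefficient of an odd positive definite polynomial $g$ which is divisible by $t^{2k+1}$ and has $g(1)=1$. Clearly $\tau_n^{(0)}=1$. For $k\geq1$ the maximum exists, and
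\begin{equation}\label{odd}
\tau_n^{(k)}=\max_{g\in\mathcal F_{2k}}a_1(g).
\end{equation}
Indeed, take a polynomial maximizer on the right, discard its even part, and normalize it at $1$.

\begin{theorem}\label{stair}
Fix $n\geq3$, let $\eps\to0$, and let $M$ be generic.
\begin{enumerate}
\item[(a)] Fix an integer $0\leq k<n/4$. If $N\eps^{4k-1}\to\infty$ and $N\eps^{4k+3}\to0$, then $\tau_K(M)\to\tau_n^{(k)}$ in probability.
\item[(b)] If in addition $N\eps^{4k+2}\to0$, then $\tau_{K,n,N}\to\tau_n^{(k)}$.
\item[(c)] If $N\eps^{n-1}/\log N\to\infty$, then $\tau_{K,n,N}$ tends to $\lim_{\eps\to0}\tau_{[-\eps,\eps],n}$, and so does $\tau_K(M)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
If $g$ attains $\tau_n^{(k)}$, then $g[M]\succeq\tau_n^{(k)}M$. So Corollary \ref{attain} with $m=2k+1$ gives the lower bounds in (a) and (b). The upper bound in (a) is trivial for $k=0$. For $k\geq1$ it follows from (F3), \eqref{odd}, and Theorem \ref{profile} with $m=2k$ and $\lambda_\ell=\delta_{\ell1}$. Since $\tau_{K,n,N}\leq\tau_K(M)$, the upper bound in (b) follows too.

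In case (c), a union bound shows that, with probability tending to $1$, every $x\in S^{n-1}$ is within distance $\eps/4$ of a sample point $x_{i(x)}$. Choose $i(x)$ measurably. Then $|m_{i(x)i(y)}-\ip xy|\leq\eps/2$. Given a $K$-thresholding $A\succeq aM$, define
\[
f(\ip xy)=\int_{O(n)}A_{i(Ux)\,i(Uy)}\,dU .
\]
This function is continuous, because translation is continuous in $L^2(O(n))$. It is positive definite, has $f(1)=1$, and vanishes on $[-\eps/2,\eps/2]$. Moreover
\[
a_1(f)=n\iint A_{i(x)i(y)}\ip xy\geq an\iint m_{i(x)i(y)}\ip xy\geq a(1-n\eps/2).
\]
Hence, for small $\eps$,
\[
\tau_{K,n}\leq\tau_{K,n,N}\leq\tau_K(M)\leq\frac{\tau_{[-\eps/2,\eps/2],n}}{1-n\eps/2}.
\]
Both ends have the same limit, which exists by monotonicity.
\end{proof}

\begin{remark}
For $N=\lceil\eps^{-\beta}\rceil$, parts (a) and (c) cover every $\beta>0$ except those of $3,7,11,\dots$ which are at most $n-1$. If $4\nmid n$ the two parts overlap, and so the limit in (c) is $\tau_n^{(\lfloor n/4\rfloor)}$.
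\end{remark}

\begin{remark}
Theorem \ref{stair} also holds for independent points drawn from a fixed density on $S^{n-1}$ which is bounded above and away from zero. Such a sample contains, with probability tending to $1$, a uniform sample of size $\lfloor cN\rfloor$, and passing to a principal submatrix cannot decrease $\tau_K$. The row count in Corollary \ref{attain}(b) changes only by a constant factor.
\end{remark}

\subsection{The heights of the steps}

\begin{theorem}\label{heights}
We have $\tau_n^{(1)}=3/(n+2)$ for all $n\geq5$. For each fixed $k\geq2$ and all sufficiently large $n$,
\[
\tau_n^{(k)}=\frac{(2k+1)!!}{(n+2)(n+4)\cdots(n+2k)} .
\]
In these cases $t^{2k+1}$ is an optimizer.
\end{theorem}
\begin{proof}
Write $\mu=\mu_{2k+1}$. By \eqref{mu} we need only show that $\tau_n^{(k)}\leq\mu$. For an odd polynomial $p$, let $p_0$ be the sum of its terms of degree below $2k$, and put
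\[
\Lambda(p)=a_1(p-p_0)+\mu\,p_0(1).
\]
If $t^{2k+1}$ divides $p$, then $\Lambda(p)=a_1(p)$. So it suffices to prove $\Lambda(P_\ell)\leq\mu$ for all odd $\ell$. For $\ell\leq2k+1$ we have $\Lambda(P_\ell)=\mu P_\ell(1)=\mu$. For $\ell\geq2k+3$,
\begin{equation}\label{Lambda}
\Lambda(P_\ell)=-\sum_{r\text{ odd},\,r<2k}(\mu_r-\mu)\,\pi_{\ell,r},
\end{equation}
where $\pi_{\ell,r}$ is the coefficient of $t^r$ in $P_\ell$. For odd $\ell\geq r$, the explicit expansion of $C_\ell^{(\alpha)}$ gives
\begin{equation}\label{ratio}
\left|\frac{\pi_{\ell+2,r}}{\pi_{\ell,r}}\right|=\frac{\ell+r+n-2}{\ell+n-1}\cdot\frac{\ell+1}{\ell-r+2}\cdot\frac{\ell+2}{\ell+n-2}.
\end{equation}

Let $k=1$. The ratio with $r=1$ is at most $1$, and $|\pi_{3,1}|=3/(n-1)$. Hence $\Lambda(P_\ell)\leq3(1-\mu)/(n-1)=\mu$.

For general $k$, each of the first two factors in \eqref{ratio} is at most $1+\frac{r-1}{\ell-r+2}$. So the ratio is at most $(\ell+C_r)/(\ell+n-2)$, with $C_r$ depending only on $r$. Also $\pi_{r,r}$ is bounded independently of $n$, since $|P_r|\leq1$. Thus for large $n$ and $\ell\geq2k+3$,
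\[
|\pi_{\ell,r}|\leq|\pi_{2k+3,r}|=\mathcal O(n^{-(2k+3-r)/2}).
\]
As $0\leq\mu_r-\mu=\mathcal O(n^{-(r-1)/2})$, the sum \eqref{Lambda} is $\mathcal O(n^{-k-1})$ uniformly in $\ell$. For large $n$ this is less than $\mu\asymp n^{-k}$.
\end{proof}

\subsection{Growing rank}
We now evaluate $\Psi$ when $n$ is large. Put
\[
s=\eps\sqrt n,\qquad\rho^2=n\int_{|t|>\eps}t^2\,d\sigma .
\]
Thus $s$ is the threshold in units of the noise level. The number $\rho^2$ is the share of the expected off-diagonal sum of squares which survives hard thresholding.

\begin{theorem}\label{grow}
\textup{(a)} Fix $\gamma,s_0\geq1$. If $n$ is sufficiently large, $2\leq N\leq n^\gamma$ and $s\leq s_0$, then
\[
\Psi\asymp\max_{m=1,3,5,\dots}\ \min\Big\{n^{-(m-1)/2},\ s^{-m-1/2}\sqrt{n/N}\Big\},
\]
with constants depending only on $\gamma$ and $s_0$.

\textup{(b)} Let $q=\lfloor s^2/9\rfloor$. If $n\leq N<d_q$, then
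\[
\frac14\Big(\frac nN+\rho\sqrt{\frac nN}\Big)\leq\Psi\leq\frac nN+8\rho\sqrt{\frac nN}.
\]
In this case the matrix $f[M]$ in Theorem \ref{main} may be taken to be a convex combination of the identity and the hard thresholded matrix.
\end{theorem}
\begin{proof}
Let $(g,e)$ be admissible and suppose $d_{L+1}\geq N$. The truncation $g_L=\sum_{\ell\leq L}a_\ell(g)P_\ell$ then satisfies
\begin{equation}\label{trunc}
\|g-g_L\|_2\leq N^{-1/2},\qquad\|g_L1_K\|_2\leq2N^{-1/2}.
\end{equation}

(a) Fix an odd $L\geq\gamma$. By \eqref{dims}, $d_{L+1}\geq N$ for large $n$. The $m$th term of the maximum equals
\[
\Theta_m=n^{-(m-1)/2}\min\{1,(Ns)^{-1/2}\eps^{-m}\}.
\]
Since $Ns\eps^{2L}$ is bounded, $\Theta_L\asymp n^{-(L-1)/2}\geq\Theta_m$ for $m>L$. So only $m\leq L$ matters. Note that $\sigma$ has density $\asymp\sqrt n$ where $\sqrt n|t|\leq s_0+1$.

For the upper bound, write $g_L=\sum_{m\leq L}z_mt^m$. All norms on polynomials of degree at most $L$ are equivalent. So $|g_L|\leq1$ gives $|z_m|\leq C$. After rescaling $K$ to $[-1,1]$, \eqref{trunc} likewise gives $|z_m|\eps^m\sqrt s\leq CN^{-1/2}$. By \eqref{mu},
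\[
a_1(g)=\sum_{m\text{ odd}}z_m\mu_m\leq C\max_m\Theta_m .
\]

For the lower bound, let $m\leq L$ be odd and put $e_0=t^m1_K$. Then $\|e_0\|_2\leq C\eps^m\sqrt s$. Let $U=\{t:s_0<\sqrt n\,t\leq s_0+1\}$, which is disjoint from $K$. The Gram matrix of the functions $(\sqrt n\,t)^i$, $0\leq i\leq L$, in $L^2(U,\sigma)$ has uniformly bounded inverse. So there is a function $e_1$, polynomial on $U$ and zero elsewhere, such that $\|e_1\|_\infty\leq C\|e_0\|_2$ and $e=e_0-e_1$ is orthogonal to all polynomials of degree at most $L$. Then
\[
\|T_e\|\leq d_{L+1}^{-1/2}\|e\|_2\leq N^{-1/2}\|e\|_2 ,
\]
and so $\|e\|_{(N)}\leq C\max\{1,\sqrt{Ns}\,\eps^m\}$. Dividing $(t^m,e)$ by this bound, with $C\geq1$, gives an admissible pair. Hence $\Psi\geq c\,\Theta_m$.

(b) For the upper bound take $L=q-1$. By \eqref{jacobi},
\[
\|g_L1_{K^c}\|_2\leq\eps^{-1}\|tg_L\|_2\leq\tfrac23\|g_L\|_2 .
\]
With \eqref{trunc} this gives $\|g_L\|_2\leq6N^{-1/2}$, and so $\|g-e\|_2\leq8N^{-1/2}$. Since $g-e$ vanishes on $K$,
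\[
a_1(g)=n\hat e(1)+n\int_{K^c}t\,(g-e)\,d\sigma\leq\frac nN+8\rho\sqrt{\frac nN}.
\]

For the lower bound, suppose first that $\rho\leq\sqrt{n/N}$. Then \eqref{trivial} suffices, and for that pair \eqref{entrywise} gives $f[M]=I$. Otherwise let $h=t1_{K^c}$, so that $H:=\sqrt N\|h\|_2=\rho\sqrt{N/n}\geq1$. Put
\[
g=\sum_{\ell:\,d_\ell\leq N}d_\ell\hat h(\ell)P_\ell,\qquad e=g-h .
\]
Every degree $\ell$ in this sum is less than $q$, so the zeros of $P_\ell$ lie in $K$. Hence $\hat h(\ell)\geq0$ for these $\ell$ when they are odd, while $\hat h(\ell)=0$ for even $\ell$. Thus $g$ is positive definite, with $a_1(g)=\rho^2$.

By \eqref{dims}, $d_{\ell+1}\geq9d_\ell$ for $\ell<q$. Therefore
\[
g(1)\leq\|h\|_2\sum_{\ell:\,d_\ell\leq N}\sqrt{d_\ell}\leq2H .
\]
Also $\sqrt N\|e\|_2\leq H$ and $\|e\|_\infty\leq2H+1\leq3H$. Since $\hat e(\ell)=0$ unless $d_\ell>N$, we have $N\|T_e\|\leq H$. So $(g,e)/(3H)$ is admissible, and $\Psi\geq\frac13\rho\sqrt{n/N}$. Together with \eqref{trivial} this gives the stated bound. For this pair, the function \eqref{entrywise} is a multiple of $h$ on $[-1,1)$, with a factor in $(0,1)$.
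\end{proof}

For large $n$ and $n\leq N\leq n^\gamma$, the two parts together cover every $\eps$: take $s_0=3\sqrt{\gamma+2}$. When $s\asymp1$, part (a) reads $\Psi\asymp\sqrt{n/N}$. Part (b) does not require $N$ to be polynomial in $n$.

\section{Conjectures and remarks}

Theorem \ref{stair} leaves the worst case open on the last quarter of each step, where $N=\eps^{-\beta}$ with $4k+2\leq\beta\leq4k+3$. The gap has a single source. A generic row has about $N\eps$ entries in $K$, while a special row may have almost $N$. We expect that such degenerate configurations are no harder to threshold.

\begin{conjecture}
For fixed $n\geq3$, the hypotheses of Theorem \ref{stair}(a) imply $\tau_{K,n,N}\to\tau_n^{(k)}$.
\end{conjecture}

The bound on the rank is essential. For $M=(1-\eps)I+\eps J$, the only $K$-thresholding is the identity, and its faithfulness is $1/(1+(N-1)\eps)$.

We have not determined the generic limit at the jumps $N\asymp\eps^{-(4k+3)}$. Nor do we know how much of the logarithm in Theorem \ref{main} is needed.

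\subsection{Sparsity and bias}
The collapse found in \cite{DP} could have been an artifact of insisting on a rotation invariant embedding. For generic matrices, Theorem \ref{main} shows that it is not, up to a logarithmic factor. In fixed rank it is a matter of resolution. By Theorem \ref{profile}, a generic matrix detects the $r$th derivative of a positive definite function at the origin, for $1\leq r<\alpha$, once $N\eps^{2r+1}$ is large. Every thresholding procedure must then make that derivative vanish in its limiting Gegenbauer series.

\end{document}
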